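\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short convergence proof for risk-sensitive RVI algorithms]{A short convergence proof for Jacobi-like relative value iteration in ergodic risk-sensitive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of geometric convergence for the Jacobi-like and Gauss-Seidel-like relative value iteration (RVI) algorithms of Anugu, Pang and Sassone for ergodic risk-sensitive control of a finite Markov chain. Monotonicity and Jensen's inequality show that an explicit piecewise linear function of the errors contracts at every iteration. One argument covers both algorithms. It needs no auxiliary fixed points, hitting time estimates or separate proof of boundedness. Two assertions of the original theorem are false as printed: the error in the cost need not decrease from the first iteration, and a geometric rate requires step-sizes that do not vanish on average. We prove the theorem with these two points corrected and show that both corrections are necessary.
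\end{abstract}

\keywords{Ergodic risk-sensitive control, Markov chains, relative value iteration, Lyapunov function, geometric convergence}

\maketitle

\section{Introduction}

Risk-sensitive criteria penalize the variability of an accumulated cost as well as its mean; see the surveys \cite{BJ,BB}. In the ergodic risk-sensitive control (ERSC) problem for a Markov chain on $\{1,\dots,n\}$, one minimizes the growth rate of an exponential moment of this cost. Optimal policies can be read off from the solution $(V^*,\lambda^*)$ of a multiplicative Bellman equation, so the computational task is to find this pair.

Anugu, Pang and Sassone \cite{APS} introduced two relative value iteration (RVI) algorithms for this task, modeled on the average cost algorithms of Bertsekas \cite{Ber}. An iteration first updates $h^k=\log V^k$ by a Jacobi or Gauss-Seidel sweep, with the cost estimate $\lambda^k$ frozen. It then moves $\lambda^k$ by a small multiple of $h^{k+1}(n)$. The main result of \cite{APS}, Theorem 2.2 there, asserts one-step error bounds and geometric convergence when $\lambda^0\geq\lambda^*$.

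The proof in \cite{APS} compares $h^k$ with the fixed point $h_{\lambda^k}$ of the frozen sweep. This target moves, and $h_\lambda$ may fail to exist when $\lambda$ is too small. The proof therefore studies the domain of $\lambda\mapsto h_\lambda$ and shows that this map is locally bi-Lipschitz, using the entropy variational formula, Dynkin's formula and return time estimates for a tilted chain. A case analysis on the position of $\lambda^k$ follows. Boundedness of the iterates and the Gauss-Seidel operator each require further arguments.

In this paper, we compare the iterates only with the solution. Let $\delta$ be the risk-sensitivity parameter, and put $x=h-\log V^*$ and $y=\delta(\lambda-\lambda^*)$. For a weighted supremum norm and a small $\eps>0$, we show that
\begin{equation}\label{eq-intro-W}
\max\big\{\|x_+\|+y,\ \|x_-\|-y/\eps\big\}
\end{equation}
contracts at every iteration. For fixed $y$, a sublevel set of \eqref{eq-intro-W} is a box in $x$, and each coordinate update preserves that box. Hence the two sweeps can be treated together. The asymmetry in \eqref{eq-intro-W} deals with the lack of a global contraction. By convexity, our one estimate on the Bellman operator needs only an \emph{upper} bound on $x$, and \eqref{eq-intro-W} supplies an upper bound that does not deteriorate as $\eps\to0$.

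The statement in \cite{APS} cannot be proved word for word. It asserts that $|\lambda^k-\lambda^*|$ contracts for every $k\geq1$, which fails for a two-state chain. It also allows summable step-sizes, for which the iterates need not converge. We prove its inequality for the value function as stated. When $\lambda^0>\lambda^*$, we prove its inequality for the cost from an explicit iteration onwards. For all $\lambda^0\geq\lambda^*$, we prove geometric convergence under a step-size condition that cannot be weakened. Remark~\ref{rem-compare} gives the precise comparison.

\subsection{Literature review}
RVI for the average cost goes back to White \cite{White}. Its multiplicative version was analyzed in \cite{BHP,BM,CM}, and rates for diffusions were obtained in \cite{AP}. These works concern iterations different from ours. The closest works are \cite{APS} and \cite{Ber}, whose proofs shrink a common bound on $\|h^k-h_{\lambda^k}\|$ and $|\lambda^k-\lambda^*|$. Tracking the equilibrium of the fast variable is also the usual approach to the related Q-learning algorithms \cite{ABB,CHB} and to low-gain integral control \cite{SP}.

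Several of our ingredients are borrowed. The idea of shrinking a common bound on both errors is from \cite{Ber}. The weights are those of Tseng \cite{Tseng}, as adapted in \cite{APS}, and Lemma~\ref{lem-drift} is a one-sided variant of Proposition 3.1 in \cite{APS}. Invariant boxes are a standard tool for Gauss-Seidel and asynchronous iterations \cite{BT}. Adding a multiple of the slow variable to the fast one is familiar from linear two-time-scale analysis \cite{KT}. Our contribution is the function \eqref{eq-intro-W} and the proof built on it. The only result we use without proof is the solvability of the Bellman equation, which defines the limit.

\subsection{Organization of the paper}
Section~\ref{sec-main} describes the problem and the algorithms, and states the theorem. Section~\ref{sec-op} proves two lemmas on the Bellman operator, from which Section~\ref{sec-proof} deduces the theorem. Section~\ref{sec-ex} presents the counterexample, and Section~\ref{sec-conc} concludes.

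\subsection{Notation}
We identify functions on $S=\{1,\dots,n\}$ with vectors in $\RR^n$. Inequalities, logarithms, and the positive and negative parts $x_\pm\doteq\max\{\pm x,0\}$ are taken coordinatewise. The supremum norm is $\|\cdot\|_\infty$. For $h\in\RR^n$, the vector $\tilde h$ is $h$ with its last coordinate replaced by $0$.

\section{RVI algorithms and their convergence}\label{sec-main}

\subsection{ERSC problem}
In state $i\in S$, a control $u$ is selected from a compact metric space $\bU(i)$. A cost $c(i,u)\geq0$ is paid, and the chain $X$ moves to $j$ with probability $p(i,j,u)$. For $\delta>0$, the optimal cost is
\[
\lambda^*\doteq\min_{i\in S}\,\inf_U\,\limsup_{T\to\infty}\frac1{\delta T}\log\EE_i^U\Big[e^{\delta\sum_{t=0}^{T-1}c(X_t,U_t)}\Big],
\]
where $U$ ranges over the non-anticipative policies. We work under the assumption of \cite{APS}.

\begin{assumption}\label{assump}
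The maps $c(i,\cdot)$ and $p(i,j,\cdot)$ are continuous for all $i,j\in S$, and every stationary Markov policy makes $X$ irreducible.
\end{assumption}

\begin{theorem}[{\cite[Theorem 3.1]{CF}}]\label{thm-hjb}
If Assumption~\ref{assump} holds, there is a unique $V^*:S\to(0,\infty)$ with $V^*(n)=1$ and
\begin{equation}\label{eq-hjb}
e^{\delta\lambda^*}V^*(i)=\min_{u\in\bU(i)}\Big[e^{\delta c(i,u)}\sum_{j=1}^np(i,j,u)V^*(j)\Big],\qquad i\in S.
\end{equation}
\end{theorem}

\subsection{The RVI algorithms}
We use the logarithmic variables $h^*\doteq\log V^*$ and $h^k\doteq\log V^k$. Define
\begin{equation}\label{eq-F}
F_i(h,\lambda)\doteq\min_{u\in\bU(i)}\Big[\delta c(i,u)+\log\sum_{j=1}^np(i,j,u)e^{\tilde h(j)}\Big]-\delta\lambda,\qquad i\in S.
\end{equation}
This operator is nondecreasing in $h$. Since $h^*(n)=0$, equation \eqref{eq-hjb} reads $F(h^*,\lambda^*)=h^*$.

Given $(h^0,\lambda^0)$ and step-sizes $\gamma_k>0$, both algorithms of \cite{APS} have the form
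\begin{equation}\label{eq-alg}
h^{k+1}(i)=F_i(h^{k,i},\lambda^k)\quad(i=1,\dots,n),\qquad
\lambda^{k+1}=\lambda^k+\frac{\gamma_k}{\delta}\,h^{k+1}(n).
\end{equation}
The \emph{Jacobi-like} algorithm takes $h^{k,i}=h^k$. The \emph{Gauss-Seidel-like} algorithm takes
\[
h^{k,i}=\big(h^{k+1}(1),\dots,h^{k+1}(i-1),\,h^k(i),\dots,h^k(n)\big).
\]

\begin{remark}
The operators in \cite{APS} are printed with $\lambda$ in place of $\delta\lambda$ in \eqref{eq-F}. We follow the derivation that precedes them there, so that $(h^*,\lambda^*)$ is a fixed point. The two conventions agree for $\delta=1$. In general, under the printed convention $(h^k,\lambda^k/\delta)$ obeys \eqref{eq-alg} with step-sizes $\gamma_k/\delta$, so our results apply after this rescaling.
\end{remark}

\subsection{Main result}
We use the same norms as \cite{APS}. Let $S_1\doteq\{n\}$. For $t\geq2$, let $S_t$ consist of the states $i$ outside $A_t\doteq S_1\cup\dots\cup S_{t-1}$ such that $\min_{u\in\bU(i)}\sum_{j\in A_t}p(i,j,u)>0$. If $A_t\neq S$, then $S_t$ is nonempty, since otherwise $S\setminus A_t$ would be closed under some stationary policy. We thus obtain a partition $S_1,\dots,S_l$ of $S$. Write $d(i)=t$ for $i\in S_t$. By construction, there is $p_0\in(0,1]$ such that
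\begin{equation}\label{eq-p0}
\sum_{j:\,d(j)<d(i)}p(i,j,u)\geq p_0\qquad\text{for all } i<n,\ u\in\bU(i).
\end{equation}
Fix any $\eta\in(0,1]$; the particular value chosen in \cite{APS} is allowed. For $m>0$, set
\[
\theta\doteq(\eta e^{-2m})^2,\qquad w_i\doteq1-\theta^{d(i)}\ \ (i<n),\qquad w_n\doteq1,\qquad \|x\|_m\doteq\max_{i\in S}\frac{|x(i)|}{w_i}.
\]
Finally, let $\eps\doteq\theta^l/2$ and $\Gamma_k\doteq\gamma_0+\dots+\gamma_{k-1}$, and define
\begin{equation}\label{eq-W}
x^k\doteq h^k-h^*,\qquad y^k\doteq\delta(\lambda^k-\lambda^*),\qquad
W_k\doteq\max\Big\{\|x^k_+\|_m+y^k,\ \|x^k_-\|_m-\frac{y^k}{\eps}\Big\}.
\end{equation}

\begin{theorem}\label{thm-main}
Let Assumption~\ref{assump} hold, and let $h^0\in\RR^n$ and $\lambda^0\geq\lambda^*$. Let $m$ be sufficiently large, depending only on the model and $(h^0,\lambda^0)$ as specified in \eqref{eq-m}, and put $\overline\gamma\doteq\eps^3/2$. Then the following hold for either algorithm and all step-sizes $\gamma_0,\gamma_1,\ldots\in(0,\overline\gamma]$.
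\begin{enumerate}
\item[(i)] For all $k\geq0$, we have $W_{k+1}\leq(1-\eps\gamma_k)W_k$ and
\begin{equation}\label{eq-rate}
\|V^k-V^*\|_m+|\lambda^k-\lambda^*|\leq Ce^{-\eps\Gamma_k},
\end{equation}
where $C$ does not depend on $k$ or on the step-sizes. In particular, if $\underline\gamma\doteq\liminf_k\Gamma_k/k>0$, then $\varrho\doteq1+\eps\underline\gamma$ satisfies
\begin{equation}\label{eq-geom}
\lim_{k\to\infty}\varrho^k\big(\|V^k-V^*\|_m+|\lambda^k-\lambda^*|\big)=0.
\end{equation}
\item[(ii)] For all $k\geq0$,
\begin{align}
\|h^{k+1}-h^*\|_m&\leq(1-2\eps)\|h^k-h^*\|_m+\frac{\delta}{2\eps}|\lambda^k-\lambda^*|,\label{eq-h}\\
|\lambda^{k+1}-\lambda^*|&\leq(1-\gamma_k)|\lambda^k-\lambda^*|+\frac{\gamma_k}{\delta}\|h^k-h^*\|_m.\label{eq-l}
\end{align}
\item[(iii)] If $\lambda^0>\lambda^*$, then
\begin{equation}\label{eq-l-pure}
|\lambda^{k+1}-\lambda^*|\leq(1-\gamma_k)|\lambda^k-\lambda^*|\qquad\text{for all } k\geq k_0\doteq\frac{2\|(h^0-h^*)_+\|_\infty}{\delta(\lambda^0-\lambda^*)},
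\end{equation}
and $\lambda^k-\lambda^*\geq(\lambda^0-\lambda^*)e^{-2\Gamma_k/\eps}$ for all $k\geq0$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem-compare}
Theorem 2.2 of \cite{APS} also assumes $\lambda^0\leq\max c$, which we do not need. It makes three assertions for step-sizes in $(0,\overline\gamma]$.
\begin{enumerate}
\item[(A)] $\|h^{k+1}-h^*\|_m\leq c_h\|h^k-h^*\|_m+L|\lambda^k-\lambda^*|$ for $k\geq1$, with $c_h<1$. This is \eqref{eq-h}.

\item[(B)] $|\lambda^{k+1}-\lambda^*|\leq c_\lambda|\lambda^k-\lambda^*|$ for $k\geq1$, with $c_\lambda=c_\lambda(\gamma_k,m)<1$. This is false in general; see Section~\ref{sec-ex}. The supporting Proposition 4.2 of \cite{APS} concerns the contraction of a common \emph{upper bound} on both errors, which does not imply (B). Part (i) gives a contraction of that kind. In addition, (B) always holds with the extra term in \eqref{eq-l}. If $\lambda^0>\lambda^*$, it holds as printed for $k\geq k_0$, and hence for all $k$ if also $V^0\leq V^*$.

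\item[(C)] The limit \eqref{eq-geom} holds for some $\varrho>1$, with $\varrho\to1$ as $m\to\infty$. Part (i) proves this when $\underline\gamma>0$, for example when $\inf_k\gamma_k>0$. For $\gamma_k\equiv\overline\gamma$, the rate $\varrho=1+\eps^4/2$ depends only on $m$. The condition $\underline\gamma>0$ is missing in \cite{APS}. By the lower bound in (iii), it is necessary for a geometric rate whenever $\lambda^0>\lambda^*$, and in that case summable step-sizes do not even give convergence.
\end{enumerate}
\end{remark}

We close the section with the idea of the proof. The condition $W_k\leq r$ says that
\[
-\eps r\leq y^k\leq r\qquad\text{and}\qquad-(r+y^k/\eps)\,w\leq x^k\leq(r-y^k)\,w.
\]
A sweep moves $x^k$ into the interior of this box, at distance at least $\eps r$ from each face. The cost update then shifts the faces, but by no more than this margin. When $y^k=r$, the box lies in the negative orthant, so the cost update lowers $y^k$. When $y^k=-\eps r$, it lies in the positive orthant, so the update raises $y^k$. Thus the pair is pushed inwards from every side.

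\section{Properties of the risk-sensitive Bellman operator}\label{sec-op}

Set
\begin{equation}\label{eq-DR}
D\doteq2\|x^0\|_\infty+y^0,\qquad R\doteq\|h^*\|_\infty+2D.
\end{equation}
These constants do not depend on $m$. From now on, $m$ is any number so large that
\begin{equation}\label{eq-m}
2\theta\leq p_0e^{-2R}\qquad\text{and, if } y^0>0,\qquad\eps D\leq y^0.
\end{equation}
The second condition is used only for part (iii). The first gives $1/2\leq w_i\leq1$ and $\eps\leq1/4$.

\subsection{A one-sided estimate}
In the following lemma, only the larger of the two arguments of $F$ has to be bounded.

\begin{lemma}\label{lem-drift}
If $\|h\|_\infty\leq R$, then for all $s\geq0$, $\lambda\in\RR$ and $i\in S$,
\[
F_i(h,\lambda)-F_i(h-sw,\lambda)\leq s(w_i-2\eps).
\]
\end{lemma}

\begin{proof}
Let $u$ attain the minimum in $F_i(h-sw,\lambda)$, and let $q$ be the probability vector with $q(j)$ proportional to $p(i,j,u)e^{\tilde h(j)}$. Note that $q(j)\geq e^{-2R}p(i,j,u)$. Using the control $u$ in $F_i(h,\lambda)$, then Jensen's inequality, and then $\tilde w_j\leq1-\theta^{d(j)}$, we get
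\[
F_i(h,\lambda)-F_i(h-sw,\lambda)\leq-\log\sum_jq(j)e^{-s\tilde w_j}\leq s\sum_jq(j)\tilde w_j\leq s\Big(1-\sum_jq(j)\theta^{d(j)}\Big).
\]
The last bracket is at most $1-\theta^l=w_n-2\eps$, which settles $i=n$. For $i<n$, \eqref{eq-p0} and \eqref{eq-m} show that $q$ gives mass at least $2\theta$ to $\{j:d(j)\leq d(i)-1\}$. The bracket is then at most $1-2\theta^{d(i)}=w_i-\theta^{d(i)}\leq w_i-2\eps$.
\end{proof}

\subsection{Invariant boxes}
The next lemma is the only place where the type of sweep enters.

\begin{lemma}\label{lem-box}
Let $a\geq0$ and $0\leq b\leq2D$. Suppose that $-aw\leq x^k\leq bw$ and $-2\eps b\leq y^k\leq2\eps a$. Then, for either algorithm and every $i\in S$,
\begin{equation}\label{eq-box}
-aw_i+(2\eps a-y^k)\ \leq\ x^{k+1}(i)\ \leq\ bw_i-(2\eps b+y^k).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $i$. Both terms in parentheses are nonnegative, so \eqref{eq-box} for the indices below $i$ and the hypothesis on $x^k$ give $h^*-aw\leq h^{k,i}\leq h^*+bw$. Apply Lemma~\ref{lem-drift} with $(h,s)=(h^*,a)$ and with $(h,s)=(h^*+bw,b)$. In both cases $\|h\|_\infty\leq R$ by \eqref{eq-DR}. As $F$ is nondecreasing in $h$, we obtain
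\[
-a(w_i-2\eps)\leq F_i(h^{k,i},\lambda^*)-F_i(h^*,\lambda^*)\leq b(w_i-2\eps).
\]
The middle expression equals $x^{k+1}(i)+y^k$.
\end{proof}

\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof}

When $k$ is fixed, we write $(x,y,\gamma)$ for $(x^k,y^k,\gamma_k)$ and $(x',y')$ for $(x^{k+1},y^{k+1})$. Since $h^*(n)=0$, the cost update is
\begin{equation}\label{eq-y}
y'=y+\gamma\,x'(n).
\end{equation}
From \eqref{eq-W}, we have $W_k\geq\max\{y,-y/\eps\}\geq0$. Consequently,
\begin{equation}\label{eq-equiv}
-\eps W_k\leq y\leq W_k,\qquad\|x_+\|_m\leq W_k-y\leq(1+\eps)W_k,\qquad\|x_-\|_m\leq W_k+\frac y\eps\leq\frac{2W_k}{\eps}.
\end{equation}

\subsection{Proof of geometric convergence}

\begin{proposition}\label{prop-W}
If $W_k\leq D$ and $0<\gamma_k\leq\eps^3/2$, then $W_{k+1}\leq(1-\eps\gamma_k)W_k$.
\end{proposition}

\begin{proof}
Put $r\doteq W_k$, $a\doteq r+y/\eps$ and $b\doteq r-y$. By \eqref{eq-equiv}, we have $-aw\leq x\leq bw$, with $0\leq a\leq2r/\eps$ and $0\leq b\leq2r\leq2D$. Since $y\geq-\eps r$,
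\[
2\eps a-y=2\eps r+y\geq\eps r,\qquad2\eps b+y=2\eps r+(1-2\eps)y\geq\eps r.
\]
Lemma~\ref{lem-box} therefore applies and gives
\begin{equation}\label{eq-margin}
-aw_i+\eps r\leq x'(i)\leq bw_i-\eps r,\qquad i\in S.
\end{equation}
The bound on $\gamma$ ensures that $\gamma b\leq\eps r$ and $\gamma a/\eps\leq\eps r$. As $w_i\leq1$ and $\gamma\leq\eps$, \eqref{eq-margin} implies
\[
\|x'_+\|_m\leq b-\gamma b,\qquad\|x'_-\|_m\leq a-\frac{\gamma a}{\eps}.
\]
On the other hand, \eqref{eq-y} and \eqref{eq-margin} with $i=n$ give
\[
y'\leq y+\gamma b-\eps\gamma r,\qquad-\frac{y'}{\eps}\leq-\frac y\eps+\frac{\gamma a}{\eps}-\gamma r.
\]
Add the last two displays and use $b+y=a-y/\eps=r$. The result is
\[
\|x'_+\|_m+y'\leq(1-\eps\gamma)r,\qquad\|x'_-\|_m-\frac{y'}{\eps}\leq(1-\gamma)r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(i)]
The hypothesis $y^0\geq0$ gives $W_0\leq\|x^0\|_m+y^0\leq D$. By induction, Proposition~\ref{prop-W} applies at every $k$, and $W_k\leq De^{-\eps\Gamma_k}$. By \eqref{eq-equiv} and \eqref{eq-DR}, all coordinates of $h^k$ and $h^*$ are at most $R$, so $|V^k(i)-V^*(i)|\leq e^R|x^k(i)|$. Using \eqref{eq-equiv} again, we obtain \eqref{eq-rate} with $C=(2e^R/\eps+1/\delta)D$. Finally, \eqref{eq-geom} follows from $1+\eps\underline\gamma<e^{\eps\underline\gamma}$.
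\end{proof}

\subsection{Proof of the one-step bounds}
We now know that $W_k\leq D$ for all $k$. The remaining assertions follow from Lemma~\ref{lem-box} with other choices of $a$ and $b$.

\begin{proof}[Proof of Theorem~\ref{thm-main}(ii)]
Take $a=\|x_-\|_m+y_+/(2\eps)$ and $b=\|x_+\|_m+y_-/(2\eps)$. By \eqref{eq-equiv}, $b\leq(3/2+\eps)W_k\leq2D$. Lemma~\ref{lem-box} and $w_i-2\eps\leq(1-2\eps)w_i$ give, for both signs,
\[
\pm x'(i)\leq w_i\Big((1-2\eps)\|x\|_m+\frac{y_\mp}{2\eps}\Big)-y_\pm.
\]
This implies \eqref{eq-h}. Taking $i=n$ and using \eqref{eq-y} and $\gamma\leq2\eps$, we get
\[
\pm y'=y_\pm-y_\mp\pm\gamma x'(n)\leq(1-\gamma)y_\pm+\gamma\|x\|_m,
\]
which implies \eqref{eq-l}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(iii)]
We show by induction that
\begin{equation}\label{eq-cone}
y^k>0,\qquad\|x^k_-\|_m\leq y^k/\eps,\qquad\|x^k_+\|_m\leq(k_0-k)_+\,y^k.
\end{equation}
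For $k=0$, this follows from \eqref{eq-m} and the definition of $k_0$. Assume it for $k$, and apply Lemma~\ref{lem-box} with $a=y/\eps$ and $b=\|x_+\|_m\leq D$. Since $w_i\leq1$, we obtain
\[
-(1-\eps)\frac y\eps\,w_i\leq x'(i)\leq\big((1-2\eps)b-y\big)w_i\leq(1-\eps)(b-y)w_i.
\]
By \eqref{eq-y}, the lower bound gives $y'\geq(1-\gamma/\eps)y\geq(1-\eps)y>0$. Hence $\|x'_-\|_m\leq y'/\eps$. Since $b-y\leq(k_0-k-1)_+\,y$, we also have $\|x'_+\|_m\leq(k_0-k-1)_+\,y'$. This proves \eqref{eq-cone}.

For $k\geq k_0$ we have $b=0$. Then $x'(n)\leq-y$, so $0<y'\leq(1-\gamma)y$, which is \eqref{eq-l-pure}. The last assertion follows by iterating $y'\geq(1-\gamma/\eps)y\geq e^{-2\gamma/\eps}y$, where we used $\gamma/\eps\leq1/2$.
\end{proof}

\section{Example: the cost error can increase}\label{sec-ex}

Take $n=2$, $\delta=1$ and a single control, with all transition probabilities equal to $1/2$. Let $c(1)=0$ and $c(2)=\log3$. Then $V^*=(1/3,1)$ and $\lambda^*=\log2$. Fix an integer $K\geq2$, and start from $V^0=(6^K,1)$ and $\lambda^0=\log3$. All hypotheses of Theorem 2.2 in \cite{APS} hold.

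Suppose first that all step-sizes are zero. Then
\[
V^{k+1}(1)=\frac{1+V^k(1)}6,\qquad V^{k+1}(2)=\frac{1+V^{k'}(1)}2,
\]
where $k'=k$ for the Jacobi-like algorithm and $k'=k+1$ for the Gauss-Seidel-like one. Thus $V^k(1)>1$ for $0\leq k\leq K$, and so $V^k(2)>1$ for $1\leq k\leq K$. These finitely many strict inequalities persist, by continuity, for all sufficiently small positive step-sizes. For such step-sizes, \eqref{eq-alg} gives
\[
\lambda^*\leq\lambda^0<\lambda^1<\dots<\lambda^K.
\]
Assertion (B) of Remark~\ref{rem-compare} therefore fails for $k=1,\dots,K-1$, however $m$, $\overline\gamma$ and $c_\lambda<1$ are chosen. So \eqref{eq-l-pure} requires a delay that depends on the initial condition.

Now start instead from $V^0=(1,1)$ and $\lambda^0=\lambda^*$. With zero step-sizes, $V^{k+1}(1)=\frac14(1+V^k(1))>\frac13$ and $V^{k+1}(2)=\frac34(1+V^{k'}(1))>1$ for all $k$. The same argument now works for every $K$ from this one initial condition. Hence no delay independent of the step-sizes suffices here, and the strict inequality $\lambda^0>\lambda^*$ in part (iii) cannot be dropped.

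\section{Concluding Remarks}\label{sec-conc}

The convergence of both algorithms follows from Lemma~\ref{lem-drift}, Lemma~\ref{lem-box} and Proposition~\ref{prop-W}. The proof of Lemma~\ref{lem-box} does not depend on the order of the updates. Theorem~\ref{thm-main} therefore holds, with the same constants, for any sweep that recomputes each coordinate once from any mixture of old and already updated coordinates.

The threshold $\overline\gamma$ is explicit but conservative, and it would be useful to know how large the step-sizes can be. The hypothesis $\lambda^0\geq\lambda^*$ enters part (i) only to bound $W_0$ independently of $m$. We have not treated initial costs below $\lambda^*$.

\end{document}
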